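# Scaling Laws and an Internal Model Principle for Asynchronous Consensus over Clustered Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the clustered consensus protocol of Zegers and Phillips, each agent samples its same-cluster neighbors on its own timer, and each pair of adjacent clusters shares a further timer. We study how the partition affects the maximum allowable transmission interval (MATI) on undirected networks of bounded degree. The estimators extrapolate their last $\nu$ samples with a common linear model.

Suppose the feedback loop has rank one, as it does for single-output agents, and has an undamped oscillation that the model omits. We prove that the MATI of every network is at most $C\beta^{-1/\nu}$. Up to a logarithm, $\beta$ counts the clusters that must be traversed to cross the network. Neither a lower gain nor faster inter-cluster communication removes this limit.

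The remaining results concern Lyapunov stable agents whose unsampled disagreement modes decay at rates at least proportional to the Laplacian eigenvalues. For these agents, the bound has the exact order on grids with non-singleton cubic clusters of fixed size. In contrast, the coarsest and finest partitions of any graph have a MATI bounded below independently of size. For rank-one loops, a single sampling bound preserves the order of the unsampled convergence rate on all clustered networks if and only if the estimator model contains every undamped mode of the agents. Sufficiency holds for loops of any rank and gives an explicit design.

**Keywords:** Multi-Agent Systems; Clustered Networks; Asynchronous Sampling; Scalability; Internal Model Principle

## 1. Introduction

### 1.1 Motivation

Large multi-agent systems are divided into teams so that they can grow without a central clock. The sampling hardware, however, is usually chosen before the final network is known. A designer therefore needs to know whether a sampling rate that works for ten teams will work for a thousand, and whether the answer depends on where the team boundaries are drawn.

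We show that the boundaries can decide the matter. Consider harmonic oscillators on a path, with velocity outputs and zero-order holds. They tolerate a fixed sampling interval, however long the path, if they form one cluster or if each forms its own cluster. If they are grouped in pairs, the tolerable interval is of order $1/N$, where $N$ is the number of agents.

### 1.2 Background

Zegers and Phillips [1] introduced an output feedback protocol for clustered networks of identical linear agents in which all measurements are intermittent and asynchronous. They certify exponential consensus by a matrix inequality whose dimension grows with the network. They leave open how to choose the parameters constructively and how the cluster structure affects feasibility.

Xiao, Shi, and Ren [2] give sufficient sampling bounds for link-based and broadcast-based asynchrony without clusters. Intersample models appear in model-based networked control [3] and in the emulation protocol of Barkai, Mirkin, and Zelazo [4]. Our sufficiency proofs treat the sampling error as a feedback operator of small gain, following Mirkin [5].

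### 1.3 Comparison to Previous Work

The conditions in [1, 2] are sufficient. Their failure on a large network does not show whether the certificate or the protocol is at fault.

Tegling, Bamieh, and Sandberg [6] prove that continuous-time consensus can lose stability as a network grows. Their results concern integrator chains of order at least three, or of order two on directed graphs. The instability found here occurs on undirected graphs, even when the continuous-time loop is stable at every size. Barkai and Morărescu [7] show that synchronization to periodic trajectories is fragile under transmission delays, which disturb the kernel of the Laplacian. Sampling of relative outputs preserves that kernel, so our mechanism is different.

Internal models are known to be necessary for ripple-free sampled tracking [8] and for synchronization of heterogeneous agents [9]. In our setting the sampled signals vanish at consensus, and fast sampling can replace the model on a fixed network. The model becomes necessary when one sampling bound must serve all clustered networks. We are not aware of an earlier result of this kind.

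### 1.4 Control Strategy Description & Contributions

We keep the timers and the control law of [1]. Each estimator fits its last $\nu$ samples with a solution of $\chi(d/dt)v=0$, where $\chi$ is a common polynomial of degree $\nu$. The estimator of [1] with a common scalar gain is the case $\nu=1$. For networks of bounded degree, the contributions are as follows.

1. **A limit for every network.** If a rank-one loop has an undamped oscillation omitted by $\chi$, then the MATI is at most $C\beta^{-1/\nu}$, where $\beta$ is the effective depth of the partition (Theorem 2).
2. **Matching guarantees.** Suppose also that the unsampled modes decay as in Assumption 1. Then this limit has the exact order on grids with non-singleton cubic clusters of fixed size. For passive loops, it is exact up to logarithms for such cubes of any size, and for trees of clusters joined by disjoint links (Theorem 1 and Corollary 2).
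3. **An internal model principle.** Under Assumption 1, a rank-one protocol is scalable if and only if $\chi$ vanishes at every imaginary-axis eigenvalue of the agents (Corollary 1). The condition is sufficient for any rank.

The main tool is Lemma 4. It shows that a small modulation of the sampling times can reproduce exactly, at one frequency, a prescribed complex gain at every agent. Its constants do not depend on the network.

### 1.5 Organization

Sections 2–4 introduce the graph quantities, the problem, and the closed loop. Section 5 proves the convergence results, and Section 6 proves their converses. Section 7 derives scaling laws and discusses examples. Three auxiliary lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1 Notation

The Euclidean and induced norms are $|\cdot|$, and the $\ell^1$ norm is $|\cdot|_1$. The standard basis vectors are $\mathtt e_p$, and $X^+$ is the pseudoinverse of $X$. Kronecker products with identities are suppressed: graph matrices act on the agent index and system matrices on the state index.

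Positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on the agent, the controller, the degree bound $d$, and the timer ratio $\rho$ defined below. They never depend otherwise on the network or the sampling times. Constants denoted by $\Gamma$ may depend on the network. All may change from line to line.

### 2.2 Graphs

Fix $d\ge2$. All graphs are simple, undirected, and connected, with $N\ge2$ nodes and degrees at most $d$. The Laplacian $L$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_N\le2d$, and we use the standard bound $\lambda_2\ge N^{-2}$. Put $\Lambda:=1+\log N$.

**Lemma 1.** For every node $p$, $\int_0^\infty|Le^{-tL}\mathtt e_p|_1\,dt\le C\Lambda^2$. △

*Proof.* See Appendix A.

### 2.3 Cluster and Inter-Cluster Sub-Graphs

A *clustered network* is a graph together with a partition of its nodes into connected clusters. The edges joining a given pair of clusters form an *inter-cluster* $r$, with $N\times N$ Laplacian $L^r$. Let $L_0$ be the Laplacian of the edges inside clusters, and let $E$ be an oriented incidence matrix of the other edges. Then

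$$L=L_0+L_1,\qquad L_1:=\sum_rL^r=EE^\top .$$

Let $D(p,q)$ be the least cost of traveling from $p$ to $q$, where crossing an inter-cluster edge is free and moving between any two agents of one cluster costs one. For sets, $D(U_0,U_1)$ is the minimum over pairs. The *effective depth* is

$$\beta:=\max_{U_0,U_1\ne\varnothing}\ \frac{D(U_0,U_1)}{1+\log\big(N/\min\{|U_0|,|U_1|\}\big)} .\tag{1}$$

Thus $\max D/\Lambda\le\beta\le\max D$. Similar ratios, with the ordinary graph distance, appear in the eigenvalue bounds of Alon and Milman [10]. We also use

$$R:=\max_{p,q}|E^\top L^+(\mathtt e_p-\mathtt e_q)|_1 .$$

This is the largest total current on inter-cluster edges when a unit current is sent between two agents.

**Lemma 2.** If $\beta>0$, there is $\phi\in\mathbb C^N$ such that $\sum_pe^{\phi_p}=0$ and $|\phi_p-\phi_q|\le15D(p,q)/\beta$ for all $p,q$. △

*Proof.* See Appendix B.

## 3. Problem Formulation

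The agents obey

$$\dot x_p=Ax_p+Bu_p,\qquad y_p=Hx_p .$$

Fix a gain $K_u$ and put $F:=BK_uH$. The disagreement $x^\perp$ has components $x_p-N^{-1}\sum_qx_q$, and consensus means $x^\perp(t)\to0$. The convergence results use the following property of the unsampled loop.

**Assumption 1.** There are $c_0,C_0>0$ such that $|e^{(A-\lambda F)t}|\le C_0e^{-c_0\lambda t}$ for all $t\ge0$ and $\lambda\in[0,2d]$. △

The case $\lambda=0$ says that $A$ is Lyapunov stable, so its imaginary-axis eigenvalues are semisimple. Without sampling, the assumption gives consensus at rate $c_0\lambda_2$ on every graph.

The loop has *rank one* if $F=F_1F_2$ for a column $F_1$ and a row $F_2$. This holds for all single-input and all single-output agents. In this case put

$$G(s):=F_2(sI-A)^{-1}F_1,\qquad\text{so that}\qquad\det(sI-A+\lambda F)=\det(sI-A)\,(1+\lambda G(s)).\tag{2}$$

Under Assumption 1, (2) and semisimplicity show that every imaginary-axis eigenvalue of $A$ is a simple pole of $G$. We call a rank-one loop *passive* if $\operatorname{Re}G\ge0$ on the imaginary axis, away from the poles.

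The objective is to determine how long the sampling intervals may be, as a function of the clustered network.

## 4. Hybrid System Modeling

### 4.1 Timer Mechanisms

As in [1], each agent and each inter-cluster has a timer, which generates increasing sampling times $(t_j)_{j\in\mathbb Z}$. Fix any $\rho\in(0,1)$. A collection of such sequences, or *schedule*, is *$h$-admissible* if every timer has its own number $\tau\in(0,h]$ with

$$\rho\tau\le t_{j+1}-t_j\le\tau\qquad\text{for all }j.\tag{3}$$

Different timers may run at very different rates. Taking $\rho$ close to one allows each of them only slight jitter.

### 4.2 Consensus Controller Design

Let $\chi$ be a real monic polynomial of degree $\nu\ge1$. For a given timer, define the hold $\mathcal S$ componentwise as follows. On $[t_j,t_{j+1})$, $\mathcal Sv$ is the function annihilated by $\chi(d/dt)$ that agrees with $v$ at $t_j,\dots,t_{j-\nu+1}$. Write $\Delta:=\mathcal S-I$ and

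$$\Pi(t):=\frac1{\nu!}\prod_{l=0}^{\nu-1}(t-t_{j-l}),\qquad t\in[t_j,t_{j+1}).$$

**Lemma 3.** There is $\bar h\in(0,1]$, depending only on $\chi$ and $\rho$, such that $\mathcal S$ is well defined when (3) holds with $\tau\le\bar h$. Its value is a combination of the stored samples with coefficients bounded by $C$. For absolutely continuous $v$, and square matrices $X$ in a fixed bounded set,

$$\big|\Delta v(t)+\Pi(t)\chi(X)v(t)\big|\le C\tau^{\nu+1}|\chi(X)v(t)|+C\int_{t-\nu\tau}^t|\dot v-Xv| .\tag{4}$$

△

*Proof.* See Appendix C.

Let $\mathcal S_p$ and $\mathcal S^r$ be the holds of agent $p$ and inter-cluster $r$. The controller is

$$u_p=K_u\Big(\eta_p+\sum_r\zeta_{pr}\Big),\qquad\eta_p=-\mathcal S_p(L_0y)_p,\qquad\zeta_{pr}=-\mathcal S^r(L^ry)_p .\tag{5}$$

For $\chi(s)=s-\kappa$, this is the controller of [1] with $K_{\eta,p}=K_{\zeta,pr}=\kappa I$. Larger $\nu$ requires more memory but no additional measurements.

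### 4.3 Closed-Loop System

The hybrid state consists of $x$, the timers, and the stored samples with their ages. The samples stored at time zero are arbitrary. Let $\iota$ be the sum of their norms and $|x^\perp(0)|$. For $t\ge\nu h$,

$$\dot x=Ax-F(Lx+\delta),\qquad\delta:=\Delta_0L_0x+E\Delta_1E^\top x.\tag{6}$$

Here $\Delta_0$ and $\Delta_1$ are diagonal arrays of hold errors, indexed by agents and by inter-cluster edges, respectively.

**Definition 1.** The *MATI* $h^*$ of a clustered network is the supremum of those $h\in(0,\bar h]$ for which all solutions reach consensus under all $h$-admissible schedules. It is zero if there is no such $h$.

Consensus holds *at rate $\alpha$* if every solution satisfies $|x^\perp(t)|\le\Gamma e^{-\alpha t}\iota$. The protocol is *scalable* if there are $h,c>0$ such that consensus holds at rate $c\lambda_2$ on every clustered network, under every $h$-admissible schedule. △

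## 5. Stability Analysis

**Theorem 1.** Under Assumption 1, there is $c>0$ with the following property. On every clustered network, every $h$-admissible schedule gives consensus at rate $c\lambda_2$ in each of these cases:

(a) $h\le c\lambda_2^{1/(2\nu)}$;

(b) $h\le c$, and $\chi$ vanishes at every imaginary-axis eigenvalue of $A$;

(c) $h\le c$, and there is only one cluster;

(d) $h\le c$, and the agents within each cluster have the same sampling times. This includes the partition into singletons.

If the loop also has rank one and is passive, then consensus holds at some positive, network-dependent rate when

(e) $h\le c(1+R)^{-1/\nu}\Lambda^{-2}$. △

*Proof.* Put $w:=\dot x-Ax$. Lemma 3 and Gronwall's inequality give $|x^\perp|+|w|\le\Gamma\iota$ on $[0,\nu h]$. For a finite horizon $t_f$, let

$$\|v\|^2:=\int_{\nu h}^{t_f}e^{2\alpha t}|v(t)|^2dt .$$

Take $\alpha=c\lambda_2$, with $c$ so small that $\alpha$ is at most $1$, at most $c_0\lambda_2/2$, and at most half the decay rate of $A$ on its stable subspace. Write $Y\lesssim Z$ for $Y\le CZ+\Gamma\iota$, with constants independent of $t_f$.

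Let $x_\lambda,\delta_\lambda$ be the components along a unit eigenvector of $L$ with eigenvalue $\lambda>0$. Assumption 1 and Young's convolution inequality give $\lambda\|x_\lambda\|\lesssim\|\delta_\lambda\|$. Consequently,

$$\|Lx\|+\|w\|\lesssim\|\delta\| .\tag{7}$$

Let $v$ be a component of $L_0x$ or the difference of two adjacent states. Then (4) with $X=A$ gives

$$\|\Delta v\|\lesssim h^\nu\|\chi(A)v\|+h\|\dot v-Av\| .\tag{8}$$

Summing squares and using the degree bound, we obtain

$$\|\delta\|\lesssim h^\nu\big(\|\chi(A)L_0x\|+\|\chi(A)E^\top x\|\big)+h\|w\| .\tag{9}$$

It suffices to prove $\|\delta\|\le\Gamma\iota$. Variation of constants in each mode and the Cauchy–Schwarz inequality then give consensus at rate $\alpha$.

(a) We have $|L_0x|^2\le2d\,x^\top Lx$, $|E^\top x|^2\le x^\top Lx$, and $x^\top Lx\le|Lx|^2/\lambda_2$. Hence (7) and (9) give
$$\|\delta\|\lesssim(h^\nu\lambda_2^{-1/2}+h)\|\delta\|.$$
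For small $c$, the right side can be absorbed into the left.

(b) By semisimplicity, the range of $\chi(A)$ lies in the stable subspace of $A$. The signal $\xi:=\chi(A)x^\perp$ satisfies $\dot\xi=A\xi+\chi(A)w^\perp$ in that subspace, so $\|\xi\|\lesssim\|w\|$. Now (7) and (9) give $\|\delta\|\lesssim h\|\delta\|$.

(c) Here $L_0=L$ and there are no inter-cluster edges. Again $\|\delta\|\lesssim h\|\delta\|$.

(d) Let $\tilde E$ be an incidence matrix of the whole graph. Both ends of every edge use the same hold. Thus $\delta=\tilde E\tilde\delta$, where $\tilde\delta$ collects the hold errors of the components of $\tilde E^\top x$. Since $|(L^+)^{1/2}\tilde E|\le1$, the modal estimate gives
$$\|\tilde E^\top x\|=\|L^{1/2}x\|\lesssim\|\tilde\delta\|.$$
Then (7) and (8) yield $\|\tilde\delta\|\lesssim h\|\tilde\delta\|$.

(e) Put $\bar y:=F_2x$, and let $\|v\|_\Sigma$ be the sum of the norms $\|\cdot\|$ of the node or edge components of $v$. The transfer matrix from $-F_2\delta$ to $L\bar y$ is $GL(I+GL)^{-1}$, which is stable and strictly proper. By passivity, at almost every point of the imaginary axis it equals

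$$\int_0^\infty e^{-t/G}Le^{-tL}\,dt,\qquad\text{with }|e^{-t/G}|\le1 .$$

By Lemma 1, the $H_\infty$ norms of the entries in any column sum to at most $C\Lambda^2$. After decreasing $\alpha>0$, depending on the network, the same holds on the line $\operatorname{Re}s=-\alpha$. Therefore

$$\|L\bar y\|_\Sigma+\|w\|_\Sigma\lesssim\Lambda^2\|\delta\|_\Sigma .$$

Averaging over $q$ in the definition of $R$ gives $|E^\top L^+\mathtt e_p|_1\le R$. The identities $E^\top\bar y=E^\top L^+L\bar y$ and $L_0=L-EE^\top$ then imply

$$\|L_0\bar y\|_\Sigma+\|E^\top\bar y\|_\Sigma\le C(1+R)\|L\bar y\|_\Sigma .$$

Each signal $v$ in (8) satisfies $\dot v=(A-F)v+F_1F_2v+(\dot v-Av)$, and $A-F$ is Hurwitz. Hence $\|v\|\lesssim\|F_2v\|+\|\dot v-Av\|$. Summing (8) now gives

$$\|\delta\|_\Sigma\lesssim\big(h^\nu(1+R)+h\big)\Lambda^2\|\delta\|_\Sigma ,$$

and the right side is absorbed for small $c$. ∎

Cases (c) and (d) show that agent-based timers alone, or link-based timers alone, cause no loss of scalability. The next section shows what happens when they are combined.

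## 6. Limits of Robustness

Throughout this section the loop has rank one.

### 6.1 Realizing Gains by Timing

Fix $\omega>0$ and $k_0\in\{0,1\}$, and put $T:=\pi/\omega$. For $\gamma\in[-1,1]$ and $\tau>0$, define

$$s_k:=\gamma+ik\omega,\qquad\sigma_k:=-m_\nu\tau^\nu\,\overline{\chi(s_k)},\qquad m_\nu:=\frac1{\nu!}\int_0^1\prod_{l=0}^{\nu-1}(t+l)\,dt>0 .$$

Call $\gamma$ *regular* if it is neither the real part of a zero of $\chi$ nor the real part of an eigenvalue of $A-\lambda F$ for any eigenvalue $\lambda$ of $L$, including $\lambda=0$. All but finitely many $\gamma$ are regular. For regular $\gamma$, we have $\sigma_k\ne0$, and $I+G(s_k)L$ is well defined and invertible by (2).

**Lemma 4.** There are $\epsilon_0,\tau_0>0$, independent of the network and of $\gamma$, with the following property. Let $\tau\le\tau_0$ with $T/\tau$ an integer, and let $\gamma$ be regular. Suppose $a,z\in\mathbb C^N$ satisfy:

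(i) $0<|a_q|\le5|a_p|$ for all adjacent $p,q$;

(ii) if $k_0=1$, then $|z_p|\le\epsilon_0$; if $k_0=0$, then $a$ is real and $z_p\in[\epsilon_0,2\epsilon_0]$;

(iii) $a+\overline{G(s_{k_0})}\big(La+\sigma_{k_0}L_0(I+\operatorname{diag}z)a\big)=0$.

Then, for every sufficiently small $\tau'$ with $T/\tau'$ an integer, there is a $T$-periodic, $2\tau$-admissible schedule whose inter-cluster timers have period $\tau'$, and a real solution such that

$$x^\perp\not\equiv0,\qquad x(t+T)=(-1)^{k_0}e^{\gamma T}x(t).$$

The constants $\epsilon_0,\tau_0$ depend on $F$ only through an upper bound for $|F|$. △

*Proof.* We construct a solution of the adjoint equation. Its high harmonics are found by a contraction, and its low harmonics are set exactly by the choice of sampling times.

*Step 1: The adjoint equation.* Let $\mathcal H$ be the space of locally square-integrable functions satisfying $f(t+T)=(-1)^{k_0}e^{\gamma T}f(t)$, with inner product

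$$\langle f,g\rangle:=\frac1T\int_0^Te^{-2\gamma t}f\bar g\,dt .$$

The functions $\psi_k(t):=e^{s_kt}$, for $k\equiv k_0\pmod2$, form an orthonormal basis. Let $\mathcal H^1$ be the subspace with finite squared norm $\sum_k(1+k^2)|\hat f_k|^2$. The map $G:\psi_k\mapsto G(s_k)\psi_k$ is bounded from $\mathcal H$ to $\mathcal H^1$. Choose $J\ge1$, independently of $\gamma$ and of the network, such that

$$|G(s_k)|\le C/|k|\le1/(24d)\qquad\text{for }|k|>2J.\tag{10}$$

This is the only place where $F$ enters the uniform constants.

Consider a $T$-periodic, $2\tau$-admissible schedule in which all inter-clusters sample at the multiples of $\tau'$. Write $\Delta^p$ for the hold error of agent $p$ and $\Delta'$ for that of the inter-clusters. By (4) with $X=0$, their norms from $\mathcal H^1$ to $\mathcal H$ are at most $C\tau$ and $C\tau'$.

Put $\mathcal L:=L+\Delta_0L_0+\Delta'L_1$. For $b\in\mathcal H^N$, the equation $(I+\mathcal LG)^*b=0$ reads

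$$\hat b_k+\overline{G(s_k)}\big(L\hat b_k+L_0W_k(b)+L_1W_k'(b)\big)=0\qquad\text{for all }k,\tag{11}$$

where $W_k(b)_p:=\langle b_p,\Delta^p\psi_k\rangle$ and $W'_k(b)_p:=\langle b_p,\Delta'\psi_k\rangle$.

*Step 2: A family of schedules.* Let $\epsilon>0$ be small. Take complex parameters $\theta_{pl}$ with $|\theta_{pl}|\le\epsilon$ for $1\le l\le J$. Take $\theta_{p0}\in[0,\epsilon]$ if $k_0=0$, and $\theta_{p0}=0$ if $k_0=1$. These parameters form a compact convex set $\Theta$. Define

$$\theta_p(t):=2\sqrt{\frac{\theta_{p0}}{\nu(\nu+1)}}\,\cos\big(2(J+1)\omega t\big)+2\operatorname{Re}\sum_{l=1}^J\theta_{pl}e^{2il\omega t},$$

and let $\vartheta_p$ be its primitive of mean zero. Agent $p$ samples at the times $t_j=j\tau+\vartheta_p(j\tau)$.

The gaps are $\tau(1+O(\sqrt\epsilon))$, so this $T$-periodic schedule is $2\tau$-admissible for small $\epsilon$. The unit ball of $\mathcal H^1$ is bounded and equicontinuous on compact intervals. Hence $\Delta^p:\mathcal H^1\to\mathcal H$ depends continuously on $\theta$ in operator norm.

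*Step 3: A modified equation.* For $|k|\le2J$, replace $W_k(b)$ in (11) by a target $V_k$, where

$$V_{k_0}:=\sigma_{k_0}(I+\operatorname{diag}z)a,\qquad V_{-k_0}:=\overline{V_{k_0}},\qquad V_k:=0\ \text{ otherwise}.$$

Let $b^0:=a\psi_0$ if $k_0=0$, and $b^0:=a\psi_1+\bar a\psi_{-1}$ if $k_0=1$. Use the norm $\|b\|_*:=\max_p\|b_p\|_{\mathcal H}/|a_p|$. By (i), $L$ and $L_0$ have norm at most $6d$.

First omit the terms $W_k'$. By (iii) and regularity, the low harmonics of a solution are exactly $b^0$. Let $P$ project onto the harmonics $|k|>2J$. The remaining part $b^1=Pb$ must satisfy

$$b^1=-PG^*Lb^1-L_0(\Delta_0GP)^*(b^0+b^1).$$

By (10), the two operators on the right have norms at most $1/4$ and $C\tau$. For small $\tau_0$, there is a unique solution, and $\|b^1\|_*\le C\tau$.

This triangular structure also shows that the linear operator of the modified equation has an inverse bounded uniformly over $\Theta$. Restoring $W'_k$ perturbs that operator by a term whose norm tends to zero with $\tau'$, for the fixed network and $\gamma$. Thus, for small $\tau'$, the modified equation has a unique solution $b=b(\theta)$, continuous in $\theta$, with

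$$\|b-b^0\|_*\le C\tau .\tag{12}$$

It is real by uniqueness, and nonzero for small $\tau_0$.

*Step 4: The low harmonics of the hold error.* Let $0\le k\le2J$. By (4) with $X=s_k$,

$$\Delta^p\psi_k=-\chi(s_k)\psi_k\cdot\big(\Pi+O(\tau^{\nu+1})\big).$$

The $\nu$ gaps that determine $\Pi$ on $[t_j,t_{j+1})$ all equal $\tau(1+\theta_p(j\tau))+O(\tau^2)$. Therefore

$$\int_{t_j}^{t_{j+1}}\Pi\,dt=m_\nu\tau^{\nu+1}\big((1+\theta_p(j\tau))^{\nu+1}+O(\tau)\big).$$

Put $\Psi(t):=e^{-s_kt}b_p^0(t)$, a $T$-periodic trigonometric polynomial. Summing over one period and using (12), we obtain

$$\frac{W_k(b)_p}{\sigma_k}=\frac1T\int_0^T(1+\theta_p(t))^{\nu+1}\,\Psi(t+\vartheta_p(t))\,dt+O(\tau)|a_p| .$$

Expand the integral in $\theta_p$ and $\vartheta_p$. Its linear term is the mean of $(\nu+1)\theta_p\Psi+\vartheta_p\Psi'$. By integration by parts, this equals the mean of $\nu\theta_p\Psi$.

All nonlinear terms are $O(\epsilon^{3/2})|a_p|$, except those quadratic in the amplitude of the cosine, which occur only for $k_0=0$. These multiply $\Psi$ or its derivatives by functions of frequencies $0$ and $\pm4(J+1)\omega$. They contribute $a_p\theta_{p0}$ when $k=0$, and nothing when $0<k\le2J$. Consequently, for $1\le l\le J$,

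$$\frac{W_k(b)_p}{\sigma_k}=\mathcal R_{pk}(\theta)+\begin{cases}a_p\mathbf 1_{\{l=1\}}+\nu\big(a_p\theta_{p,l-1}+\bar a_p\theta_{pl}\big),&k_0=1,\ k=2l-1,\\ a_p(1+\theta_{p0}),&k_0=0,\ k=0,\\ \nu a_p\theta_{pl},&k_0=0,\ k=2l.\end{cases}\tag{13}$$

The remainders are continuous in $\theta$ and satisfy $|\mathcal R_{pk}|\le C(\epsilon^{3/2}+\tau)|a_p|$. Moreover, $\mathcal R_{p0}$ is real.

*Step 5: Meeting the targets.* Put $\epsilon_0:=\epsilon/(4J)$. Choose $\epsilon$, and then $\tau_0$, so that $|\mathcal R_{pk}|\le\epsilon_0|a_p|$. Given $\theta\in\Theta$, freeze the remainders, equate the right side of (13) to $(V_k)_p/\sigma_k$, and solve for new parameters $\theta'$.

- If $k_0=1$, then $|\theta'_{p1}|\le2\epsilon_0$, and $|\theta'_{pl}|\le|\theta'_{p,l-1}|+\epsilon_0$ for $l\ge2$.
- If $k_0=0$, then $\theta'_{p0}=z_p-\mathcal R_{p0}/a_p\in[0,3\epsilon_0]$, and $|\theta'_{pl}|\le\epsilon_0$ for $l\ge1$.

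In both cases $\theta\mapsto\theta'$ maps $\Theta$ continuously into itself, so Brouwer's theorem gives a fixed point. At that point $W_k(b)=V_k$ for $0\le k\le2J$, and conjugation gives the same for $-2J\le k<0$. Hence $b\ne0$ solves (11).

*Step 6: The trajectory.* The operator $\mathcal LG$ has finite rank, because its output is determined by finitely many samples. By the Fredholm alternative, $v=-\mathcal LGv$ has a nonzero solution $v\in\mathcal H^N$, which can be taken real. Put

$$x_p:=\sum_k(s_kI-A)^{-1}F_1\hat v_{pk}\psi_k .$$

Then $F_2x=Gv$ and $\dot x=Ax+F_1v=Ax-F\mathcal Lx$, which is the closed loop. Finally, $\mathcal L$ annihilates signals in agreement, so $v\ne0$ implies $x^\perp\not\equiv0$. ∎

### 6.2 An Unmodeled Oscillation

The next theorem does not require Assumption 1. When $\nu=1$, its condition on $\chi$ holds automatically.

**Theorem 2.** Suppose the loop has rank one, $G$ has a pole at $i\omega$ with $\omega>0$, and $\chi(i\omega)\ne0$. There are $C_1,h_0>0$ with the following property. For every clustered network and every $h$ with

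$$C_1\beta^{-1/\nu}\le h\le h_0,$$

some periodic $h$-admissible schedule has a solution whose disagreement grows exponentially. The inter-cluster timers can be taken arbitrarily fast. The same constants work if $K_u$ is multiplied by any number in $(0,1]$. In particular, every clustered network with $\beta>0$ satisfies

$$h^*\le C\beta^{-1/\nu}.\tag{14}$$

△

*Proof.* We apply Lemma 4 with $k_0=1$. For small $h_0$, we can choose $\tau\in[h/4,h/2]$ with $\tau\le\tau_0$ and $T/\tau$ an integer. We also have $ch^\nu\le|\sigma_1|\le1$ for small $\gamma$. By taking $C_1$ large, we may assume $\beta\ge15$.

Let $a_p^0:=e^{\phi_p}$, with $\phi$ from Lemma 2. Then $\sum_pa_p^0=0$, and $|a_q^0|\le e|a_p^0|$ for adjacent agents. The vector $a^0$ has equal values at the ends of every inter-cluster edge, so $L_1a^0=0$.

Choose a representative of each cluster, and let $a_p^1$ be the value of $a^0$ at the representative of the cluster of $p$. Then $L_0a^1=0$ and $|a_p^1/a_p^0-1|\le30/\beta$. Hence

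$$V:=(1+\sigma_1)a^1-a^0\qquad\text{satisfies}\qquad L_0V=-La^0 .$$

For small regular $\gamma>0$, define

$$a:=\big(I+\overline{G(s_1)}L\big)^{-1}\overline{G(s_1)}La^0,\qquad z_p:=\frac{V_p}{\sigma_1a_p}-1 .$$

As $\gamma\downarrow0$, we have $|G(s_1)|\to\infty$. Since $a^0$ is orthogonal to $\ker L$, it follows that $a\to a^0$. Thus, for small $\gamma$, condition (i) holds and $z$ is well defined. Condition (iii) holds by construction. Finally,

$$\lim_{\gamma\downarrow0}|z_p|=\lim_{\gamma\downarrow0}\left|\frac{1+\sigma_1}{\sigma_1}\right|\,\left|\frac{a_p^1}{a_p^0}-1\right|\le\frac{60}{ch^\nu\beta}<\epsilon_0$$

when $C_1$ is large. This gives (ii), and Lemma 4 supplies a solution with growth exponent $\gamma>0$. The constants involve $F$ only through an upper bound for $|F|$.

If $C_1\beta^{-1/\nu}\le h_0$, this proves (14). Otherwise, (14) follows from $h^*\le\bar h$ by enlarging $C$. ∎

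**Remark 1.** The vector $a^0$ can be read as the complex weights with which the agents contribute to the common oscillation. Timing can change these weights by a relative amount of order $h^\nu$ across each cluster, and the inter-cluster edges pass the change on. After enough clusters, the weights can be made to sum to zero. A conserved weighted sum of the oscillation amplitudes then becomes a conserved measure of disagreement.

### 6.3 An Unmodeled Constant Mode

For a zero eigenvalue, we show that convergence can be exponentially slow. It is known that opposing drifts can slow averaging on a path in this way; see, for example, [11]. Here the drift is produced by the timers on an unweighted, undirected graph.

**Theorem 3.** Suppose Assumption 1 holds, the loop has rank one, $A$ is singular, and $\chi(0)\ne0$. Fix a sufficiently small $h>0$. For every sufficiently large even $M$, consider the path on $2M$ agents divided into consecutive pairs. Some periodic $h$-admissible schedule has a solution with

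$$\limsup_{t\to\infty}\frac1t\log|x^\perp(t)|\ge-Ce^{-ch^\nu M}.$$

△

*Proof.* Take $k_0=0$, $\omega=1$, and $\tau\in[h/4,h/2]$ with $T/\tau$ an integer. Label the agents $-M,\dots,-1,1,\dots,M$, so that the clusters are $\pm\{2j-1,2j\}$. Put

$$\kappa_p:=1-m_\nu\tau^\nu\chi(0)(1+z_p^0).$$

Here $z_p^0$ takes the two values $4\epsilon_0/3$ and $5\epsilon_0/3$ according to the parity of $p$. Assign them so that $\varsigma:=\kappa_1/\kappa_2>1$. For small $h$, we have $\kappa_p\in[0.9,1.1]$ and $\varsigma\ge1+ch^\nu$.

Let $Q:=L_1+\operatorname{diag}(\kappa)L_0$ and $\pi_p:=\varsigma^{\lfloor|p|/2\rfloor}$. Then $\operatorname{diag}(\pi)Q$ is a symmetric weighted Laplacian.

Restrict $Q$ to vectors with $f_{-p}=-f_p$. By the Perron–Frobenius theorem, its smallest eigenvalue $\mu>0$ on this subspace has an eigenvector with $f_p>0$ for $p>0$. The Rayleigh quotient of the vector $(\operatorname{sign}p)_p$ gives

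$$\mu\le2\varsigma^{-M/2}.$$

For $p>0$, the inequality $(Qf)_p\ge0$ implies $0.9f_q\le3.1f_p$ for each neighbor $q>0$. Therefore $a:=\operatorname{diag}(\pi)f$ satisfies (i). It also satisfies $Q^\top a=\mu a$.

Since $G$ has a simple pole at zero, for large $M$ there is a real $\gamma$ with $1+\mu G(\gamma)=0$ and $0<|\gamma|\le C\mu$. This $\gamma$ is regular for large $M$: it is nonzero, tends to zero, and satisfies $|\gamma|<c_0\lambda_2$.

Define $z$ by $1+z_p:=(1+z_p^0)\chi(0)/\chi(\gamma)$. Condition (ii) holds for large $M$. Condition (iii) becomes $a+G(\gamma)Q^\top a=0$, which holds by the choice of $\gamma$. Lemma 4 gives a solution with exponent $\gamma$. ∎

### 6.4 The Internal Model Principle

**Corollary 1.** Suppose Assumption 1 holds and the loop has rank one. Then protocol (5) is scalable if and only if $\chi$ vanishes at every imaginary-axis eigenvalue of $A$. △

*Proof.* Sufficiency is Theorem 1(b). For necessity, consider the path divided into $M$ consecutive pairs. Taking its first and last quarters in (1) gives $\beta\ge cM$ for large $M$. If $\chi$ omits a nonzero imaginary eigenvalue, Theorem 2 gives $h^*\to0$. If $\chi$ omits a zero eigenvalue, Theorem 3 rules out the rate $c\lambda_2$, because $\lambda_2\ge(2M)^{-2}$. ∎

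**Remark 2.** Given a gain satisfying Assumption 1, take $\chi(s)=\prod(s-\lambda)$ over the distinct imaginary-axis eigenvalues $\lambda$ of $A$, or $\chi(s)=s$ if there are none. By Theorem 1(b), this design is scalable for loops of any rank. It uses no information about the network beyond the degree bound.

## 7. Examples & Discussion

### 7.1 Grids and Trees of Clusters

**Corollary 2.** Suppose Assumption 1 and the hypotheses of Theorem 2 hold.

(a) Divide the grid $\{0,\dots,k\ell-1\}^n$, where $2n\le d$, into $k^n$ cubes of side $\ell\ge2$. Then

$$c(k\ell)^{-1/\nu}\le h^*\le Ck^{-1/\nu}.$$

If the loop is passive, then also $h^*\ge c\Lambda^{-4}k^{-1/\nu}$.

(b) Suppose the loop is passive, every inter-cluster edge is a bridge, and no two such edges share an agent. Let $k\ge1$ be the diameter of the resulting tree of clusters. Then, for all sizes and shapes of the clusters,

$$c\Lambda^{-2}k^{-1/\nu}\le h^*\le C\Lambda k^{-1/\nu}.$$

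△

*Proof.* For bounded $k$, the upper bounds follow from $h^*\le\bar h$.

(a) The function $p\mapsto\lfloor(p_1+1)/\ell\rfloor$ is constant across inter-cluster edges and varies by at most one in each cluster. Hence the first and last $\lceil k/4\rceil$ slabs of cubes are at $D$-distance at least $k/2-2$. This gives $\beta\ge ck$ for $k\ge5$, and (14) applies. Since $\lambda_2\ge4/(k\ell)^2$, Theorem 1(a) gives the first lower bound.

For the second, use $E^\top L^+\mathtt e_p=\int_0^\infty E^\top e^{-tL}\mathtt e_p\,dt$. The heat kernel of the grid is a product of path kernels, each of total mass one. Sum the absolute values of the integrand over the edges crossing one separating hyperplane. For a path kernel $g_t$ and some $j$, the result is

$$|g_t(j)-g_t(j+1)|=\Big|\sum_{l\le j}(L_{\rm path}g_t)(l)\Big|\le|L_{\rm path}g_t|_1 .$$

There are $n(k-1)$ such hyperplanes, so Lemma 1 gives $R\le Ck\Lambda^2$. Now apply Theorem 1(e).

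(b) A bridge carries unit current if it separates the source from the sink, and no current otherwise. Thus $R=k$. A route between the ends of a diameter crosses $k$ disjoint bridges and makes a paid move between consecutive ones. Hence $\beta\ge(k-1)/\Lambda$. Apply Theorem 1(e) and (14). ∎

### 7.2 Harmonic Oscillators

Let $\ddot\xi_p+\xi_p=u_p$, $y_p=\dot\xi_p$, and $K_u=1$. Then $G(s)=s/(s^2+1)$, so the loop is passive. Near $\lambda=0$, the eigenvalues of $A-\lambda F$ are simple and have real part $-\lambda/2$. The matrix is Hurwitz for every $\lambda>0$, so compactness gives Assumption 1.

With the estimator of [1], and any common estimator gain, the path divided into pairs has MATI of order $1/N$. The choice $\chi(s)=s^2+1$ gives the two-sample hold

$$\mathcal Sv(t)=\frac{\sin(t-t_{j-1})\,v(t_j)-\sin(t-t_j)\,v(t_{j-1})}{\sin(t_j-t_{j-1})}.$$

With this hold, the MATI is bounded below over all clustered networks of degree at most $d$.

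Theorem 2 also restricts the certificate in [1, Theorem 1]. That theorem deduces exponential consensus from a matrix inequality that does not involve the lower bounds of the timers. For these oscillators, with a common estimator gain and $\beta\ge C_1/h_0$, the inequality is therefore infeasible whenever all agent timers have upper bounds at least $C_1/\beta$. This holds for every choice of Lyapunov matrices and inter-cluster timer bounds.

### 7.3 The Rendezvous Example of Zegers and Phillips

The simulation in [1] uses planar agents $\ddot\xi_p+2.66\dot\xi_p=u_p$, position outputs, and $K_u=0.5I_2$. In each coordinate, $A-\lambda F$ has characteristic polynomial $s^2+2.66s+0.5\lambda$, and Assumption 1 follows as above.

The common estimator matrix in that simulation has real eigenvalues close to $-3$ and $-5$. Along either eigenvector, the closed loop has rank one, a zero eigenvalue, and $\chi(0)\ne0$. By Theorem 3, its worst-case convergence rate on long paths of pairs is at most exponentially small in $N$, for every fixed small $h$. Setting the estimator matrix to zero gives $\chi(s)=s$. Theorem 1(b) then gives rate $c\lambda_2$ on every clustered network of degree at most $d$, under a single sampling bound.

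## 8. Conclusion

For rank-one loops with an unmodeled undamped oscillation, the depth of the partition limits the sampling interval on every clustered network of bounded degree. Under Assumption 1, including all undamped modes in the estimator removes this limit. For rank-one loops, that condition is also necessary for scalability.

Several questions remain open. The converse theorems use rank-one feedback and specially chosen schedules with fast inter-cluster timers, so they do not describe typical behavior under random jitter. The upper and lower bounds have been matched for the families in Corollary 2, but not for arbitrary graphs. Assumption 1 excludes undamped double integrators.

## Appendix A. Proof of Lemma 1

The argument is an instance of Stein's interpolation method for symmetric Markov semigroups [12]. Fix a vector $v$ with $|v_q|\le1$ for all $q$, and put $f(\xi):=v^\top e^{-\xi L}\mathtt e_p$. Then $|f|\le\sqrt N$ on the closed right half-plane, and $|f|\le1$ on the positive real axis. The three-lines theorem in the variable $\log\xi$ gives $|f(\xi)|\le N^{|\arg\xi|/\pi}$.

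Hence $|f|\le2$ on the circle $|\xi-t|=t/(2\Lambda)$. Cauchy's estimate, followed by maximization over $v$, yields

$$|Le^{-tL}\mathtt e_p|_1\le4\Lambda/t .$$

Use this bound on $[1,N^3]$, the bound $2d$ on $[0,1]$, and the bound $2d\sqrt N\,e^{-t/N^2}$ on $[N^3,\infty)$. Integration gives the claim. ∎

## Appendix B. Proof of Lemma 2

Let $U_0,U_1$ attain the maximum in (1). Put $n_0:=\min\{|U_0|,|U_1|\}$, $\ell:=\log(N/n_0)$, and

$$v_p:=\min\{1,\ D(p,U_0)/D(U_0,U_1)\}.$$

On $[0,1]$, let $f(v):=\min\{3v,1,3-3v\}$. Let $g$ be zero on $[0,1/3]$, one on $[2/3,1]$, and affine in between. For a complex number $\xi$, set

$$\phi_p:=-(3+\ell)f(v_p)+\xi g(v_p).$$

Splitting the agents according to these three intervals gives

$$\sum_pe^{\phi_p}=Z_0+Z_1e^\xi+e^{-3-\ell}\sum_{1/3<v_p<2/3}e^{\xi g(v_p)},$$

where $Z_0,Z_1\in[n_0,N]$ do not depend on $\xi$.

Write $\xi=\log(Z_0/Z_1)+i\pi+\xi'$. The first two terms sum to $Z_0(1-e^{\xi'})$. This vanishes at $\xi'=0$ and has modulus at least $(3-e)Z_0$ on the circle $|\xi'|=1$. On that circle, the last term has modulus at most

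$$e^{-3-\ell}\,N\,e\max\{1,Z_0/Z_1\}\le e^{-2}Z_0<(3-e)Z_0 .$$

By Rouché's theorem, the whole sum vanishes for some $|\xi'|<1$. For this choice $|\xi|\le\ell+5$, and therefore

$$|\phi_p-\phi_q|\le3(\ell+5)\frac{D(p,q)}{D(U_0,U_1)}\le\frac{15D(p,q)}\beta .$$

∎

## Appendix C. Proof of Lemma 3

Fix $t$ and use the scaled time $\xi=(t'-t)/\tau$. The sampling nodes lie in $[-\nu,0]$ and are separated by at least $\rho$. On this interval, the kernel of $\chi(d/dt')$ has a basis of the form $\xi^l+O(\tau)$, for $0\le l<\nu$.

The interpolation matrix is thus an $O(\tau)$ perturbation of a uniformly invertible Vandermonde matrix. For small $\tau$, it follows that

$$\mathcal Sv(t)=\sum_{l=0}^{\nu-1}\big(\ell_l+O(\tau)\big)v(t_{j-l}),$$

where the $\ell_l$ are the polynomial Lagrange weights at $t$, which are bounded.

On $[t-\nu\tau,t]$, variation of constants shows that $v(t')$ differs from $e^{X(t'-t)}v(t)$ by at most $C\int_{t-\nu\tau}^t|\dot v-Xv|$. This accounts for the last term of (4), so it remains to treat the exponential.

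Let $g$ solve $\chi(d/dt)g=0$, with $g^{(l)}(0)=0$ for $l<\nu-1$ and $g^{(\nu-1)}(0)=1$. Up to an element of the kernel of $\chi(d/dt')$, which $\mathcal S$ reproduces exactly, $e^{X(t'-t)}v(t)$ equals

$$\int_t^{t'}g(t'-s)\,e^{X(s-t)}\chi(X)v(t)\,ds=\Big(\frac{(t'-t)^\nu}{\nu!}I+O(\tau^{\nu+1})\Big)\chi(X)v(t).$$

This function vanishes at $t'=t$. The polynomial interpolation error formula gives

$$\sum_l\ell_l\,(t_{j-l}-t)^\nu=-\prod_l(t-t_{j-l})=-\nu!\,\Pi(t),$$

and (4) follows. ∎
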